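\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}\newcommand{\wt}{\widetilde}
\newcommand{\bc}{\operatorname{bcirc}}

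\title{Randomized average block coordinate descent with the optimal
convergence factor for tensor least squares under the t-product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two inverse-free block coordinate methods with momentum are presented for
tensor least squares under the t-product. Suppose that the coefficient tensor
has smallest singular value at least $\sigma$ and is split into $q\ge2$ blocks
of spectral norms at most $s_1,\dots,s_q$. The first method has the mean-square
convergence factor $1-2\sigma/\sum_j(s_j+\sigma)$. This replaces the quadratic
dependence on $\sigma$ in the heavy-ball theorem of Ji, Ke and Yin by a linear
one, and for small $\sigma$ it doubles the rate known for accelerated coordinate
descent. The second method works on normalized blocks and measures the
heavy-ball momentum from the last visit to the selected block. Its explicit
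convergence factor is smaller still, and a matching lower bound shows that it
is exactly optimal, for every $q\ge2$ and every $\sigma\in(0,1)$, among all
linear-span methods that sample blocks independently from a fixed distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is the tensor linear system
\[
\cA*\cX=\cB,\qquad \cA\in\mathbb{R}^{n_1\times n_2\times n_3},\quad
\cB\in\mathbb{R}^{n_1\times p\times n_3},
\]
in which $*$ denotes the t-product of Kilmer and Martin \cite{KM}. Such systems
model, for instance, the degradation of images and videos. Measured data seldom
satisfy them exactly, so one solves
\begin{equation}\label{eq:ls}
\min_{\cX}\|\cB-\cA*\cX\|_F^2 .
\end{equation}
Throughout, the block circulant matrix $\bc(\cA)$ has full column rank,
$\cX_{LS}$ is the solution of \eqref{eq:ls}, and
$\cE^{(k)}=\cA*(\cX_{LS}-\cX^{(k)})$. A partition $\{\tau_j\}_{j=1}^q$ of
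$[n_2]$ with $q\ge2$ is fixed, $\cA_j=\cA_{:,\tau_j,:}$, and
\begin{equation}\label{eq:class}
0<\sigma\le\sigma_{\min}(\bc(\cA)),\qquad
\|\bc(\cA_j)\|_2\le s_j\quad(1\le j\le q).
\end{equation}
In particular, $\sigma\le s_j$ for all $j$.

Leventhal and Lewis \cite{LL} proved linear convergence of randomized coordinate
descent for matrix least squares. Ji, Ke and Yin \cite{JKY} introduced the tensor
randomized average block coordinate descent method with adaptive heavy-ball
momentum (tRABCD-HB). Their main result \cite[Theorem 3.1]{JKY} is
\begin{equation}\label{eq:old}
\E\|\cE^{(k)}\|_F^2\le\bigl[(1-\Gamma_2^2)(1-\delta_0)\bigr]^k\|\cE^{(0)}\|_F^2,
\qquad
\delta_0=\frac{\sigma_{\min}^2(\bc(\cA))}{\Gamma_1\|\cA\|_F^2},
\end{equation}
with $\Gamma_1=\max_j\|\bc(\cA_j)\|_2^2/\|\cA_j\|_F^2$. Here $\Gamma_2^2$ is an
infimum of squared cosines along the random trajectory. It can vanish, for
example when the first two selected blocks have orthogonal ranges, so the factor
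guaranteed in advance is $1-\delta_0$. Related adaptive methods for matrices were
given by Zeng, Han, Su and Xie \cite{ZHSX} and by Zeng, Cai, Han and Xie
\cite{ZCHX}. The gain proved in \cite{ZCHX} also depends on the iterates.

Better a priori rates are known for the accelerated coordinate methods initiated
by Nesterov \cite{N12} and developed by Lee and Sidford \cite{LS} and by Lin, Lu
and Xiao \cite{LLX}. To our knowledge, the best guarantee under \eqref{eq:class}
is that of the NU\_ACDM method of Allen-Zhu, Qu, Richt\'arik and Yuan
\cite[Theorem 5.1]{AQRY}; see also \cite{NS}. Its factor is slightly larger than
$1-\sigma/\sum_js_j$. In the other direction, Hannah, Feng and Yin
\cite[Theorem 2]{HFY}, extending Lan and Zhou \cite{LZ}, obtained the lower bound
$1-4\sigma/\sum_j(s_j+2\sigma)$. For equal $s_j$ and uniform sampling, a
tridiagonal example of the type used in \cite[Section 6]{LS} replaces the leading
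constant $4$ by $2\sqrt2$. These results give the order of the best possible
rate, but not its value.

In this paper the value is determined. For arbitrary $s_j$, we first improve
$1-\delta_0$ to $1-\delta$, where
\begin{equation}\label{eq:delta}
\delta=\frac{2\sigma}{\sum_{j=1}^q(s_j+\sigma)} .
\end{equation}
For $s_1=\dots=s_q=1>\sigma$, we then attain the factor $1-\delta_q$, where
\begin{equation}\label{eq:deltaq}
\delta_q=\delta_q(\sigma)=\frac{2\theta}{q(1+\theta)},\qquad
\theta=\sigma\sqrt{\frac{q-(q-1)\sigma^2}{q-1-(q-2)\sigma^2}},
\end{equation}
and prove that no linear-span method with independent, identically distributed
blocks has a smaller worst-case factor. Both bounds are achieved by new momentum
rules, at the same order of cost per iteration as tRABCD-HB. Unlike that method,
the new ones take $\sigma$ and $s_j$ as input. For the first, we also show how to
dispense with $\sigma$.

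Section~\ref{sec:shift} treats general block norms. The heavy-ball method with
factor $1-\delta_q$ is constructed and analyzed in Section~\ref{sec:hb}.
Section~\ref{sec:lower} contains the worst-case examples, and
Section~\ref{sec:con} lists what remains open.

\section{Tensor block coordinate descent method with shifted gradients}
\label{sec:shift}

We begin with notation common to both methods. The space
$\mathbb{R}^{n_2\times p\times n_3}$ carries the Frobenius inner product. Let
$\Pi_j$ be the orthogonal projection that keeps the horizontal slices indexed by
$\tau_j$ and sets the others to zero. Define self-adjoint operators by
\[
H\cX=\cA^T*\cA*\cX,\qquad N=H-\sigma^2I .
\]
For $M\succeq0$ write $\|\cX\|_M^2=\langle\cX,M\cX\rangle$. The t-product by
$\cA$ acts as $\bc(\cA)$ on unfolded tensors, so \eqref{eq:class} gives
\begin{equation}\label{eq:N}
N\succeq0,\qquad \Pi_jN\Pi_j\preceq(s_j^2-\sigma^2)\Pi_j .
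\end{equation}
A tilde denotes the error of an iterate, as in $\wt\cX=\cX-\cX_{LS}$. Both
methods move along the \emph{shifted block gradient}
\begin{equation}\label{eq:G}
\cG_j(\cY,\cZ)=\Pi_j\bigl(\cA^T*(\cA*\cY-\cB)+\sigma^2(\cZ-\cY)\bigr)
=\Pi_j\bigl(N\wt\cY+\sigma^2\wt\cZ\bigr).
\end{equation}
The first expression is computable, and the second follows from the normal
equations. Subtracting the strongly convex part of the objective in this way is
an idea from the analysis of the triple momentum method \cite{VFL,CHVL}. Zhou, So
and Cheng \cite{ZSC} developed it for full-gradient and finite-sum methods.

Algorithm~\ref{alg:one} inserts \eqref{eq:G} into the coupling of two sequences
used in \cite{N12,AQRY}. It ends each iteration with a two-dimensional minimal
residual step, as in \cite{JKY}. Its parameters are
\[
\nu_j=\frac{s_j+\sigma}{\sum_i(s_i+\sigma)},\qquad
\eta_j=\frac1{s_j(s_j+\sigma)},\qquad
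\gamma_j=\frac1{s_j\sigma},\qquad
\omega=\frac{2(1-\delta)}{2-\delta}.
\]

\begin{algorithm}[htbp]
\caption{Tensor block coordinate descent with shifted gradients}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $\cA$, $\cB$, $\cX^{(0)}$, the partition, and $\sigma,s_j$ satisfying
\eqref{eq:class}.
\STATE $\cU^{(0)}=\bar\cU^{(0)}=\cZ^{(0)}=\cW^{(0)}=\cX^{(0)}$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $j$ with probability $\nu_j$, independently of the past.
\STATE $\cY=\omega\,\cU^{(k)}+(1-\omega)\cZ^{(k)}$ and $\cG=\cG_j(\cY,\cZ^{(k)})$.
\STATE $\cU^{(k+1)}=\cY-\eta_j\cG$ and $\cZ^{(k+1)}=\cZ^{(k)}-\gamma_j\cG$.
\STATE $\bar\cU^{(k+1)}=\omega^2\bar\cU^{(k)}+(1-\omega^2)\cU^{(k)}$ and
$\cW^{(k+1)}=(1+\omega)\cU^{(k+1)}-\omega\,\bar\cU^{(k+1)}$.
\STATE Let $\cX^{(k+1)}$ minimize $\|\cB-\cA*\cX\|_F$ over
$\cX^{(k)}+\operatorname{span}\{\cG,\cW^{(k+1)}-\cX^{(k)}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

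\begin{remark}\label{rem:cost}
If the residual of each sequence is stored and updated by the corresponding
recursion, an iteration needs one t-product with $\cA_j^T$, one with $\cA_j$, and
$O((n_1+n_2)pn_3)$ further operations. This agrees with the count for tRABCD-HB
in \cite{JKY}. No tensor pseudoinverse is formed.
\end{remark}

\begin{theorem}\label{thm:one}
Under \eqref{eq:class}, the errors $\|\cE^{(k)}\|_F$ of Algorithm~\ref{alg:one}
are nonincreasing, and for all $k\ge0$,
\begin{align}
\sigma^2\,\E\|\cZ^{(k)}-\cX_{LS}\|_F^2&\le(1-\delta)^k\|\cE^{(0)}\|_F^2,
\label{eq:one-a}\\
\E\|\cE^{(k)}\|_F^2&\le18\,(1-\delta)^k\|\cE^{(0)}\|_F^2 .\label{eq:one-b}
\end{align}
\end{theorem}

\begin{proof}
Put $\Phi_k=\|\wt\cU^{(k)}\|_N^2+\sigma^2\|\wt\cZ^{(k)}\|_F^2$, so that
$\Phi_0=\|\cE^{(0)}\|_F^2$. Let $\E_k$ be the expectation conditional on the first
$k$ draws, and omit the superscript $(k)$ for now. The parameters satisfy
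\[
\eta_j^2(s_j^2-\sigma^2)+\sigma^2\gamma_j^2=2\eta_j,\qquad
2\sigma^2\nu_j(\gamma_j-\eta_j)=\delta .
\]
If block $j$ is drawn, then \eqref{eq:N} and
$\|\cG\|_F^2=\langle N\wt\cY+\sigma^2\wt\cZ,\cG\rangle$ give
\begin{align*}
\Phi_{k+1}&\le\|\wt\cY\|_N^2+\sigma^2\|\wt\cZ\|_F^2
-2\eta_j\langle N\wt\cY,\cG\rangle-2\sigma^2\gamma_j\langle\wt\cZ,\cG\rangle
+2\eta_j\|\cG\|_F^2\\
&=\|\wt\cY\|_N^2+\sigma^2\|\wt\cZ\|_F^2
-2\sigma^2(\gamma_j-\eta_j)\langle\wt\cZ,\cG\rangle .
\end{align*}
Averaging over $j$ and using $\sum_j\Pi_j=I$, we obtain
\[
\E_k\Phi_{k+1}\le\langle N\wt\cY,\wt\cY-\delta\wt\cZ\rangle
+(1-\delta)\sigma^2\|\wt\cZ\|_F^2 .
\]
The choice of $\omega$ means that $\wt\cY-\delta\wt\cZ=(1-\delta)(2\wt\cU-\wt\cY)$.
The first term therefore equals $(1-\delta)(\|\wt\cU\|_N^2-\|\cY-\cU\|_N^2)$.
Hence $\E_k\Phi_{k+1}\le(1-\delta)\Phi_k$, which implies \eqref{eq:one-a}.

Since $N$ may be singular, $\Phi_k$ does not control $\|\wt\cU^{(k)}\|_H$. This is
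the reason for the sequence $\cW^{(k)}$. Define $\bar\cZ^{(0)}=\cX^{(0)}$ and
$\bar\cZ^{(k+1)}=\omega^2\bar\cZ^{(k)}+(1-\omega^2)\cZ^{(k)}$. The operator
$L=(1+\omega)\sum_j\frac{\sigma}{s_j+\sigma}\Pi_j$ satisfies
$0\preceq L\preceq I$. As $\eta_j/\gamma_j=\sigma/(s_j+\sigma)$, Steps 4--6 yield
\begin{align*}
\cW^{(k+1)}-\omega^2\cW^{(k)}
&=(1+\omega)\bigl(\cU^{(k+1)}-\omega\,\cU^{(k)}\bigr)\\
&=(1-\omega^2)\cZ^{(k)}+L\bigl(\cZ^{(k+1)}-\cZ^{(k)}\bigr).
\end{align*}
The sequence $L\cZ^{(k)}+(I-L)\bar\cZ^{(k)}$ obeys the same recursion and has the
same initial value, so it equals $\cW^{(k)}$. The two representations of
$\cW^{(k)}$ show that
\begin{equation}\label{eq:W}
\begin{aligned}
\|\wt\cW^{(k)}\|_N&\le(1+\omega)\|\wt\cU^{(k)}\|_N+\|\bar\cU^{(k)}-\cX_{LS}\|_N,\\
\|\wt\cW^{(k)}\|_F&\le(1+\omega)\|\wt\cZ^{(k)}\|_F+\|\bar\cZ^{(k)}-\cX_{LS}\|_F .
\end{aligned}
\end{equation}

Let $\bar\Phi_k$ be defined as $\Phi_k$, with $\bar\cU,\bar\cZ$ in place of
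$\cU,\cZ$, and put $\rho=\sqrt{1-\delta}$. From $\delta\le1/q\le1/2$ and
$\omega=2\rho^2/(1+\rho^2)$ we get $2/3\le\omega\le\rho$. By Minkowski's
inequality,
\[
(\E\bar\Phi_{k+1})^{1/2}\le\omega^2(\E\bar\Phi_k)^{1/2}
+(1-\omega^2)\rho^k\Phi_0^{1/2}.
\]
Induction gives $(\E\bar\Phi_k)^{1/2}\le\frac{1+\omega}{\omega}\rho^k\Phi_0^{1/2}$,
because $\omega(1+\omega)+1-\omega^2=1+\omega\le\frac{1+\omega}{\omega}\rho$.
Now \eqref{eq:W}, $H=N+\sigma^2I$ and Minkowski's inequality imply
\[
\bigl(\E\|\wt\cW^{(k)}\|_H^2\bigr)^{1/2}
\le(1+\omega)(\E\Phi_k)^{1/2}+(\E\bar\Phi_k)^{1/2}
\le\frac{(1+\omega)^2}{\omega}\rho^k\Phi_0^{1/2}
\le\frac{25}{6}\rho^k\Phi_0^{1/2}.
\]
Finally, $\|\cB-\cA*\cX\|_F^2$ and $\|\wt\cX\|_H^2$ differ by a constant. Step 7
thus ensures $\|\cE^{(k+1)}\|_F\le\min\{\|\cE^{(k)}\|_F,\|\wt\cW^{(k+1)}\|_H\}$.
This proves the monotonicity and, as $(25/6)^2<18$, also \eqref{eq:one-b}.
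\end{proof}

\begin{remark}
Take $\sigma$ and $s_j$ with equality in \eqref{eq:class}. Then
$\Gamma_1\|\cA\|_F^2\ge\sum_js_j^2\ge q\sigma^2$, and the Cauchy--Schwarz
inequality gives
\[
\delta\ \ge\ \frac{\sigma}{\sum_js_j}\ \ge\ \sqrt{\delta_0/q}\ \ge\ \delta_0 .
\]
So the factor $1-\delta$ never exceeds $1-\delta_0$ or the factor of NU\_ACDM.
As $q\sigma/\sum_js_j\to0$, the ratio $\delta/\delta_0$ tends to infinity, and
the ratio of $\delta$ to the rate of NU\_ACDM tends to $2$.
\end{remark}

If no lower bound on $\sigma_*=\sigma_{\min}(\bc(\cA))$ is available, one can
guess it and test the guess, a standard device in restart schemes \cite{N13,FQ}.
Fix $\varepsilon\in(0,1/2]$ and $\zeta\in(0,1)$, put $S=\sum_js_j$, and start with
$\sigma=\min_js_j$. In phase $i=1,2,\dots$, run Algorithm~\ref{alg:one} from the
last accepted point for $K=\lceil\Lambda/(\varepsilon\delta)\rceil$ iterations,
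where $\Lambda=\ln(36i^2S^2/(\zeta\sigma^2))$. Accept the result if
$\|\cA^T*(\cB-\cA*\cX)\|_F^2$ is at most $e^{-(1-\varepsilon)\delta K}$ times its
value at the start of the phase. Otherwise discard it and multiply $\sigma$ by
$1-\varepsilon$. The test costs $q$ block products, while $K\ge q/\varepsilon$.

\begin{corollary}
Let $\delta_*$ be the value of \eqref{eq:delta} at $\sigma_*$. With probability at
least $1-\zeta$, for all $k\ge1$ the error $\cE$ of the last point accepted within
$k$ iterations satisfies
\[
\|\cE\|_F^2\le\exp\Bigl(-(1-\varepsilon)^2\delta_*k
+\frac{C}{\varepsilon^{2}}\ln\frac{kS}{\zeta\sigma_*}\Bigr)\|\cE^{(0)}\|_F^2,
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
The tested quantity lies between $\sigma_*^2\|\cE\|_F^2$ and $S^2\|\cE\|_F^2$. If
$\sigma\le\sigma_*$ in phase $i$, then by \eqref{eq:one-b} and Markov's inequality
the phase is rejected with conditional probability at most
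$18(S/\sigma)^2e^{-\Lambda}=\zeta/(2i^2)$. With probability at least $1-\zeta$, no
such rejection occurs. On this event every guess satisfies
$\sigma\ge(1-\varepsilon)\sigma_*$, and hence $\delta\ge(1-\varepsilon)\delta_*$.

Since $\sigma/S\le\delta\le2\sigma/S$, a phase has at most
$2\Lambda S/(\varepsilon\sigma)$ iterations. The rejected guesses form a geometric
sequence above $\sigma_*$. The rejected phases and the unfinished one therefore
use $O(\varepsilon^{-2}\delta_*^{-1}\ln(kS/(\zeta\sigma_*)))$ of the first $k$
iterations. The accepted phases lower the logarithm of the tested quantity by at
least $(1-\varepsilon)^2\delta_*$ per iteration.
\end{proof}

\section{Tensor block coordinate descent method with last-visit heavy-ball
momentum}\label{sec:hb}

In this section $s_1=\dots=s_q=1$ and $0<\sigma<1$. Any problem can be brought to
this form by dividing $\cA_j$ by $s_j$ and multiplying the corresponding slices of
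$\cX$ by $s_j$. This leaves $\cE^{(k)}$ unchanged, and $\sigma$ then refers to the
scaled tensor.

Polyak's heavy-ball method \cite{P} and tRABCD-HB both add a multiple of the most
recent step. We add instead a multiple of the whole displacement since the
selected block was last updated. For this purpose, the iterate produced at the
last visit to block $j$ is kept as $\cP_j$. Tables of past iterates have been used
for momentum in finite-sum optimization \cite{SSNM,ZSC}. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=1-\sigma^2,\qquad \chi=\frac{\ell}{1+(q-2)\ell},\qquad
\theta=\sigma\sqrt{1+\chi},\\
\beta=\frac{\chi}{1+\theta},\qquad c=1-(q-1)\beta,\qquad
r=\frac{1-\theta}{1+\theta}.
\end{gathered}
\end{equation}
This $\theta$ is the one in \eqref{eq:deltaq}, and $\delta_q=(1-r)/q$.

\begin{algorithm}[htbp]
\caption{Tensor block coordinate descent with last-visit heavy-ball momentum}
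\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $\cA$, $\cB$, $\cX^{(0)}$, the partition, and $\sigma<1$ satisfying
\eqref{eq:class} with all $s_j=1$.
\STATE $\cU^{(0)}=\cP_1=\dots=\cP_q=\cX^{(0)}$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $j$ uniformly from $\{1,\dots,q\}$, independently of the past.
\STATE $\cY=\cU^{(k)}+\beta(\cU^{(k)}-\cP_j)$.
\STATE If $j$ is drawn for the first time, set
$\cV=\theta^{-1}\cG_j(\cY,\cX^{(k)})$. Otherwise set
$\cV=\theta^{-1}(1+\beta)\,\cG_j(\cU^{(k)},\cX^{(k)})$.
\STATE $\cU^{(k+1)}=\cY-c\,\cV$ and $\cX^{(k+1)}=\cX^{(k)}-\cV$.
\STATE Overwrite $\cP_j$ by $\cU^{(k+1)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
If each $\cP_j$ is stored with its residual, the operation count of
Remark~\ref{rem:cost} applies again, since only one table entry is touched per
iteration. The table holds $q(n_1+n_2)pn_3$ numbers.
\end{remark}

\subsection{Convergence Analysis}

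The following identities will be used for both the upper and the lower bound.

\begin{lemma}\label{lem:par}
Let $m=c(\theta+\sigma^2)$. Then $\sigma<\theta<1$, $0<c<1$, and
\begin{enumerate}
\item[(a)] $1-\theta^2=(q-1)\ell\chi$ and $c\ell+\sigma^2=\theta$;
\item[(b)] $m=\sigma^2(1+\chi/\ell)$ and $(q-1)\beta^2/r=\chi/\ell\le1$;
\item[(c)] $2c\sigma^2(1+\beta)=(1-r)m$;
\item[(d)] $(q-2)(1+\beta)^2=(q-1+r)(1-\beta^2/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1-\theta^2=\ell-\sigma^2\chi=\chi(1+(q-2)\ell-\sigma^2)=(q-1)\ell\chi$.
Division by $1+\theta$ gives $(q-1)\ell\beta=1-\theta$, that is,
$c\ell=\theta-\sigma^2$. This proves (a) and the bounds on $\theta$ and $c$.
Part (b) follows from $m=(\theta^2-\sigma^4)/\ell$ and
$\beta^2/r=\chi^2/(1-\theta^2)$. For (c), use $1-r=2\theta/(1+\theta)$ and
\[
\sigma^2(1+\beta)(1+\theta)=\sigma^2(1+\chi+\theta)=\theta(\theta+\sigma^2).
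\]
After expansion, (d) reads $(1+r)(q-1)\beta^2/r+2(q-2)\beta=1+r$. By (b) and
$2\beta=(1+r)\chi$, the left side is $(1+r)(\chi/\ell+(q-2)\chi)=1+r$.
\end{proof}

\begin{theorem}\label{thm:two}
Let \eqref{eq:class} hold with $s_1=\dots=s_q=1>\sigma$, and put
$K_0=1+\frac{4}{(q-1)(1-\sigma^2)}$. For all $k\ge0$, the iterates of
Algorithm~\ref{alg:two} satisfy
\begin{equation}\label{eq:two}
\sigma^2\,\E\|\cX^{(k)}-\cX_{LS}\|_F^2\le K_0(1-\delta_q)^k\|\cE^{(0)}\|_F^2 .
\end{equation}
Consequently, $\E\|\cE^{(k)}\|_F^2\le K_0\,q\sigma^{-2}(1-\delta_q)^k\|\cE^{(0)}\|_F^2$.
\end{theorem}

\begin{proof}
We omit the superscript $(k)$ and mark values after the iteration by $+$. The
operator $C_j=\Pi_j(\ell I-N)\Pi_j$ is positive semidefinite by \eqref{eq:N}. For
the analysis, attach two auxiliary tensors to each block. Initially $\cD_j=\cO$
and $\cF_j=\Pi_jH\wt\cX^{(0)}$. When $j$ is drawn, set
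\[
\cD_j^+=c\,\cV-\beta\cD_j,\qquad \cF_j^+=\cO,
\]
and leave those of the other blocks unchanged.

\emph{Two invariants.} We claim that at all times
\begin{gather}
(1+\beta)\wt\cU=c\,\wt\cX+\beta\sum_{i=1}^q\wt\cP_i,\label{eq:inv1}\\
\cG_i(\cP_i,\cX)=C_i\cD_i+\cF_i\qquad(1\le i\le q).\label{eq:inv2}
\end{gather}
Both hold initially, the first because $c+q\beta=1+\beta$. Suppose that they hold
and that $j$ is drawn. The right side of \eqref{eq:inv1} changes by
$(\cU^+-\cY)+\beta(\cU^+-\cP_j)=(1+\beta)(\cU^+-\cU)$, as does the left side.
Since $\cG_j(\cdot,\cX)$ is affine, \eqref{eq:inv2} gives
\[
\cG_j(\cY,\cX)=(1+\beta)\cG_j(\cU,\cX)-\beta(C_j\cD_j+\cF_j).
\]
At a first visit $\cD_j=\cO$, and at a later visit $\cF_j=\cO$. In both cases of
Step 5, therefore,
\begin{equation}\label{eq:V}
\theta\cV=(1+\beta)\cG_j(\cU,\cX)-\beta\cF_j=\cG_j(\cY,\cX)+\beta C_j\cD_j .
\end{equation}
Using $\Pi_jN\cV=\ell\cV-C_j\cV$ and Lemma~\ref{lem:par}(a), we find
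\[
\cG_j(\cU^+,\cX^+)=\theta\cV-\beta C_j\cD_j-c(\ell\cV-C_j\cV)-\sigma^2\cV
=C_j\cD_j^+ .
\]
This is \eqref{eq:inv2} for $i=j$. For $i\ne j$ neither side changes, since
$\Pi_i\cX^+=\Pi_i\cX$.

\emph{One iteration.} By \eqref{eq:G} and \eqref{eq:V},
$\Pi_jN\wt\cY=\theta\cV-\beta C_j\cD_j-\sigma^2\Pi_j\wt\cX$. Moreover
$2c\theta-c^2\ell=m$. Hence
\begin{align*}
\|\wt\cU^+\|_N^2
&=\|\wt\cY\|_N^2-2c\langle\cV,N\wt\cY\rangle+c^2\ell\|\cV\|_F^2-c^2\|\cV\|_{C_j}^2\\
&=\|\wt\cY\|_N^2-m\|\cV\|_F^2+2c\sigma^2\langle\cV,\wt\cX\rangle
+\beta^2\|\cD_j\|_{C_j}^2-\|\cD_j^+\|_{C_j}^2 .
\end{align*}
Add $m\|\wt\cX^+\|_F^2=m\|\wt\cX-\cV\|_F^2$ and use $m-c\sigma^2=c\theta$. This
gives
\begin{equation}\label{eq:step}
\|\wt\cU^+\|_N^2+m\|\wt\cX^+\|_F^2+\|\cD_j^+\|_{C_j}^2
=\|\wt\cY\|_N^2+m\|\wt\cX\|_F^2+\beta^2\|\cD_j\|_{C_j}^2
-2c\langle\theta\cV,\wt\cX\rangle .
\end{equation}

\emph{Averaging.} Introduce the scalars
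\begin{gather*}
u=\|\wt\cU\|_N^2,\qquad x=\|\wt\cX\|_F^2,\qquad t=\sum_i\|\wt\cP_i\|_N^2,\\
d=\sum_i\|\cD_i\|_{C_i}^2,\qquad f=\sum_i\langle\cF_i,\wt\cX\rangle .
\end{gather*}
Write $\cY_j,\cV_j$ for the values of $\cY,\cV$ when $j$ is drawn. From
$\wt\cY_j=(1+\beta)\wt\cU-\beta\wt\cP_j$, \eqref{eq:inv1} and the first equality
in \eqref{eq:V},
\begin{align*}
\sum_j\|\wt\cY_j\|_N^2
&=(q-2)(1+\beta)^2u+2c(1+\beta)\langle N\wt\cU,\wt\cX\rangle+\beta^2t,\\
\sum_j\langle\theta\cV_j,\wt\cX\rangle
&=(1+\beta)\bigl(\langle N\wt\cU,\wt\cX\rangle+\sigma^2x\bigr)-\beta f .
\end{align*}
The mixed terms cancel when \eqref{eq:step} is averaged over $j$. Therefore
\begin{align*}
\E_k[u^++mx^++d^+]
&=\frac{(q-2)(1+\beta)^2}{q}\,u+\Bigl(m-\frac{2c\sigma^2(1+\beta)}{q}\Bigr)x\\
&\qquad+\Bigl(1-\frac{1-\beta^2}{q}\Bigr)d+\frac{\beta^2t+2c\beta f}{q}\\
&\le(1-\delta_q)\Bigl[\Bigl(1-\frac{\beta^2}{r}\Bigr)u+mx+d\Bigr]
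+\frac{\beta^2t+2c\beta f}{q},
\end{align*}
where Lemma~\ref{lem:par}(c),(d) and $\beta^2\le r$ were used. When $j$ is drawn,
$t^+-u^+$ and $f^+$ are obtained from $t$ and $f$ by deleting the $j$th summand.
Thus
\begin{equation}\label{eq:tf}
\E_k[t^+-u^+]=(1-1/q)\,t,\qquad \E_kf^+=(1-1/q)f .
\end{equation}
Since $\frac1q+\frac1r(1-\frac1q)=\frac1r(1-\delta_q)$, it follows that
\[
\Psi=\Bigl(1-\frac{\beta^2}{r}\Bigr)u+mx+d+\frac{\beta^2t+2c\beta f}{r}
\qquad\text{satisfies}\qquad \E_k\Psi^+\le(1-\delta_q)\Psi .
\]

\emph{Conclusion.} Initially $t=qu$, $d=0$ and $f=u+\sigma^2x=\|\cE^{(0)}\|_F^2$.
Lemma~\ref{lem:par}(b) gives
\[
\Psi_0=\bigl(1+\chi/\ell+2c\beta/r\bigr)\|\cE^{(0)}\|_F^2 .
\]
By \eqref{eq:tf}, $\E f\ge0$ at every iteration. The other terms of $\Psi$ are
nonnegative, so $m\,\E\|\wt\cX^{(k)}\|_F^2\le\E\Psi_k\le(1-\delta_q)^k\Psi_0$.
Divide by $m/\sigma^2=1+\chi/\ell$ and note that
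$\beta/r=(1+\theta)/((q-1)\ell)$. This proves \eqref{eq:two}. The last assertion
follows from $\|\bc(\cA)\|_2^2\le\sum_j\|\bc(\cA_j)\|_2^2\le q$.
\end{proof}

\begin{remark}
Since $0<\chi\le1/(q-1)$,
\begin{equation}\label{eq:cmp}
\frac{2\sigma}{q(1+\sigma)}<\delta_q(\sigma)
\le\sqrt{\frac{q}{q-1}}\;\frac{2\sigma}{q(1+\sigma)} .
\end{equation}
Thus Algorithm~\ref{alg:two} has a strictly smaller factor than the one proved for
Algorithm~\ref{alg:one} on normalized blocks. For $q=2$ one has
$\theta=\sqrt{1-\ell^2}$, and $r$ is Young's optimal overrelaxation convergence
factor \cite{Y} for a Jacobi matrix of spectral radius $\ell$.
\end{remark}

Table~\ref{tab} compares the rates, including the lower bound proved next.

\begin{table}[htbp]
\centering\small\renewcommand{\arraystretch}{1.35}
\caption{One minus the convergence factor, for blocks of norm $1$ and smallest
singular value $\sigma$.}\label{tab}
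\begin{tabular}{lll}
\toprule
Result & Rate & As $\sigma\to0$\\
\midrule
tRABCD-HB \cite{JKY}, a priori part & $\delta_0$ & at most $\sigma^2/q$\\
NU\_ACDM \cite{AQRY} & $2/(1+\sqrt{1+4q^2/\sigma^2})$ & $\sigma/q$\\
Theorem~\ref{thm:one} & $2\sigma/(q(1+\sigma))$ & $2\sigma/q$\\
Theorem~\ref{thm:two} & $\delta_q$ & $2\sigma/\sqrt{q(q-1)}$\\
\midrule
Limit set by Theorem~\ref{thm:lower} & $\delta_q$ & $2\sigma/\sqrt{q(q-1)}$\\
Limit set by \cite{HFY} & $4\sigma/(q(1+2\sigma))$ & $4\sigma/q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Worst-Case Examples}\label{sec:lower}

We use a linear-span model of the kind found in \cite{LS,LZ,HFY}. A
\emph{span method} draws indices $j_0,j_1,\dots$ independently from a distribution
$\pi=(\pi_1,\dots,\pi_q)$, which may depend on $\sigma,s_1,\dots,s_q$. Its iterates
satisfy $\cX^{(k)}\in\cX^{(0)}+\mathbb{V}_k$, where $\mathbb{V}_0=\{\cO\}$ and
\[
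\mathbb{V}_{k+1}=\mathbb{V}_k+\operatorname{span}
\bigl\{\Pi_{j_k}\bigl(\cA^T*(\cB-\cA*\cY)\bigr):\ \cY\in\cX^{(0)}+\mathbb{V}_k\bigr\}.
\]
There is no restriction on memory or on the choice of coefficients, which may even
depend on future indices. Each $\mathbb{V}_k$ is invariant under every $\Pi_j$, so
Algorithms~\ref{alg:one} and~\ref{alg:two} are span methods. So is NU\_ACDM.

The examples in \cite{LS,LZ,HFY} are built from tridiagonal matrices, so that
information travels along a path. We replace the path by a tree in which each
unknown has one child in every other block. For $q=2$ the tree is again a path.

\begin{example}\label{ex}
Fix $q\ge2$, $\sigma\in(0,1)$, a depth $n\ge2$ and an index $j_*$. With the
parameters \eqref{eq:par}, put
\[
a=\sqrt{\frac{\ell\chi}{\ell+\chi}},\qquad b=\frac{\ell}{\sqrt{\ell+\chi}},\qquad
\phi=\frac{\sqrt{\ell\chi}}{1+\theta}.
\]
The nodes are the words $w$ over $\{1,\dots,q\}$ of length $1\le|w|\le n$ that
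start with $j_*$ and have no two equal adjacent letters. The root is the word
$j_*$, and the children of $w$ are its extensions by one letter. There is one
unknown per node, assigned to the block named by the last letter of the node.
Define a square matrix $G$ by
\[
(Gv)_w=b\,v_w+a\sum_{w'\text{ child of }w}v_{w'}\quad(|w|<n),\qquad
(Gv)_w=b\sqrt{c}\,v_w\quad(|w|=n),
\]
and let
\[
A=\begin{pmatrix}G\\ \sigma I\end{pmatrix},\qquad \xi_w=(-\phi)^{|w|-1}.
\]
For any $p$ and $n_3$, let $\cA$ have first frontal slice $A$ and all other frontal
slices zero. Let $\cX_{LS}$ contain $\xi$ as the first column of its first frontal
slice and be zero elsewhere. Set $\cB=\cA*\cX_{LS}$ and $\cX^{(0)}=\cO$.
\end{example}

\begin{lemma}\label{lem:ex}
Example~\ref{ex} satisfies \eqref{eq:class} with $s_1=\dots=s_q=1$. The vector
$A^TA\xi$ vanishes outside the root, and $0<\|\cE^{(0)}\|_F^2\le\theta$.
\end{lemma}

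\begin{proof}
The matrix $\bc(\cA)$ is a direct sum of copies of $A$, and $A^TA\succeq\sigma^2I$.
Column $w$ of $G$ is supported on the rows of $w$ and of its parent. Two nodes of
the same block are neither siblings nor parent and child, so their columns in $A$
are orthogonal. Each column has squared norm at most $a^2+b^2+\sigma^2=1$. This
proves \eqref{eq:class}.

Since $a\phi=b\beta$, we have $(G\xi)_w=(b-(q-1)a\phi)\xi_w=bc\,\xi_w$ for $|w|<n$.
Also $ab/\phi=b^2(1+\theta)/\ell$. For every node $w$ other than the root,
including the leaves, it follows that
\[
(A^TA\xi)_w=\Bigl(\sigma^2+b^2c-\frac{abc}{\phi}\Bigr)\xi_w
=\Bigl(\sigma^2-\frac{b^2c(\theta+\sigma^2)}{\ell}\Bigr)\xi_w
=\Bigl(\sigma^2-\frac{m\ell}{\ell+\chi}\Bigr)\xi_w=0,
\]
by Lemma~\ref{lem:par}(b). The entry at the root is $\sigma^2+b^2c$. Hence
$\|\cE^{(0)}\|_F^2=\xi^TA^TA\xi=\sigma^2+b^2c\le\sigma^2+\ell c=\theta$.
\end{proof}

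\begin{theorem}\label{thm:lower}
Let $q\ge2$, $\sigma\in(0,1)$, $p,n_3\ge1$ and $k\ge0$, and let $\pi$ be any
distribution. There is a problem satisfying \eqref{eq:class} with
$s_1=\dots=s_q=1$ on which every span method with distribution $\pi$ has
\begin{equation}\label{eq:lower}
\E\|\cE^{(i)}\|_F^2\ \ge\ \sigma^2\,\E\|\cX^{(i)}-\cX_{LS}\|_F^2\ \ge\
\tfrac14(1-\delta_q)^i\|\cE^{(0)}\|_F^2>0\qquad(0\le i\le k).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:class}. For the second, take
Example~\ref{ex} with $j_*$ minimizing $\pi_j$, and with $n\ge k+2$ so large that
$(1+\theta)(1-r^{n-k})\ge1$. By Lemma~\ref{lem:par}(a), $(q-1)\phi^2=r$.

Define a set of \emph{reached} nodes and a \emph{frontier} as follows. Initially no
node is reached, and the frontier consists of the root. When $j$ is drawn, the
frontier nodes in block $j$ become reached and are replaced in the frontier by
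their children. After $i$ draws, frontier nodes have length at most $i+1$, so no
leaf is reached within $k$ draws.

The matrix $A^TA$ couples a node only to itself, its parent, its siblings and its
children. If $v$ is supported on reached nodes, Lemma~\ref{lem:ex} therefore shows
that $A^TA(\xi-v)$ is supported on reached and frontier nodes. By induction, the
nonzero horizontal slices of any tensor in $\mathbb{V}_i$ are indexed by nodes
reached after $i$ draws.

The subtrees rooted at frontier nodes are disjoint and contain no reached node.
Each has at least $n-k$ levels, and the sum of $\xi_w^2$ is multiplied by $r$ from
one level to the next. Let $h_j^{(i)}$ be the sum of $\xi_w^2$ over the frontier
nodes in block $j$ after $i$ draws. Then
\begin{equation}\label{eq:mass}
\|\cX^{(i)}-\cX_{LS}\|_F^2\ge\frac{1-r^{n-k}}{1-r}\sum_jh_j^{(i)}
\ge\frac1{2\theta}\sum_jh_j^{(i)} .
\end{equation}
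We claim that
\begin{equation}\label{eq:front}
\E\sum_jh_j^{(i)}\ge(1-\delta_q)^i .
\end{equation}
If $\pi_{j_*}\le\delta_q$, this holds because the root remains in the frontier with
probability $(1-\pi_{j_*})^i$. Otherwise all $\pi_j$ exceed $\delta_q$. On
$(\delta_q,\infty)$, the function
\[
\psi(z)=\frac{z}{(1+\phi^2)z-\delta_q}
\]
is positive, decreasing and convex, and $\psi(1/q)=1/(\phi^2+r)=1/(q\phi^2)$. With
$\psi_j=\psi(\pi_j)$, Jensen's inequality gives $\phi^2\sum_j\psi_j\ge1$.

Drawing $j$ adds $\phi^2h_j$ to each $h_l$ with $l\ne j$ and resets $h_j$ to zero.
For $M_i=\sum_j\psi_jh_j^{(i)}$ we thus have
\begin{align*}
\E_i[M_{i+1}-M_i]
&=\sum_j\pi_jh_j^{(i)}\Bigl(\phi^2\sum_l\psi_l-(1+\phi^2)\psi_j\Bigr)\\
&\ge\sum_jh_j^{(i)}\bigl(\pi_j-(1+\phi^2)\pi_j\psi_j\bigr)=-\delta_qM_i .
\end{align*}
Since $M_0=\psi_{j_*}=\max_j\psi_j$, this proves \eqref{eq:front}. Finally,
$\theta^2\le2\sigma^2$ and Lemma~\ref{lem:ex} give
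$\sigma^2/(2\theta)\ge\theta/4\ge\|\cE^{(0)}\|_F^2/4$. Together with
\eqref{eq:mass} and \eqref{eq:front}, this yields \eqref{eq:lower}.
\end{proof}

Theorems~\ref{thm:two} and~\ref{thm:lower} combine to give the main result.

\begin{corollary}\label{cor:exact}
For all $q\ge2$, $\sigma\in(0,1)$, $p,n_3\ge1$ and $k\ge0$,
\[
\tfrac14(1-\delta_q)^k\ \le\ \inf\sup
\frac{\sigma^2\,\E\|\cX^{(k)}-\cX_{LS}\|_F^2}{\|\cE^{(0)}\|_F^2}\ \le\
K_0(1-\delta_q)^k .
\]
The infimum is over span methods. The supremum is over problems of any size
$n_1,n_2$ with $\cE^{(0)}\ne\cO$ that satisfy \eqref{eq:class} with all $s_j=1$.
The $k$th root of the corresponding quantity for
$\E\|\cE^{(k)}\|_F^2/\|\cE^{(0)}\|_F^2$ tends to $1-\delta_q$ as well.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses only the supports of the iterates. The
Gram matrix of each block of $A$ is diagonal, so the bound remains valid if block
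pseudoinverses are allowed, as in the tRBCD method of \cite{JKY}.

The methods of \cite{JKY} sample proportionally to $\|\cA_j\|_F^2$, which depends
on the problem. To cover them, take the direct sum of the $q$ examples with
$j_*=1,\dots,q$. By symmetry the sampling is then uniform, and the support
argument applies to each summand. So whatever values $\Gamma_2$ takes in
\eqref{eq:old}, the worst-case factor of tRABCD-HB is at least $1-\delta_q$.
\end{remark}

For unequal $s_j$, the same example shows that the rate \eqref{eq:delta} is
asymptotically optimal when no block dominates, uniformly in the conditioning.

\begin{corollary}\label{cor:general}
Let $0<\sigma\le\min_js_j$ and $\varepsilon\in(0,1)$, and suppose that
$\nu_{\max}=\max_j\nu_j\le(\varepsilon/(1+\varepsilon))^3$. For every $\pi$ and $k$,
there is a problem satisfying \eqref{eq:class} on which every span method with
distribution $\pi$ has
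\[
\E\|\cE^{(k)}\|_F^2\ge\tfrac14\bigl(1-(1+\varepsilon)^3\delta\bigr)^k
\|\cE^{(0)}\|_F^2>0 .
\]
\end{corollary}

\begin{proof}
Note that $(1+\varepsilon)^3\delta<1$, because $\delta\le\nu_{\max}$. Group the
indices into the classes
$\{j:(1+\varepsilon)^{-i-1}<\nu_j/\nu_{\max}\le(1+\varepsilon)^{-i}\}$, $i\ge0$.
The classes with fewer than $1+1/\varepsilon$ members have total $\nu$-weight at
most $(1+1/\varepsilon)^2\nu_{\max}\le\varepsilon/(1+\varepsilon)$. Hence some class
$J$ of size $t\ge1+1/\varepsilon$ satisfies $\pi(J)\le(1+\varepsilon)\nu(J)$. With
$s=\min_{j\in J}s_j$, this implies
\begin{equation}\label{eq:J}
\pi(J)\,\frac{2\sigma}{t(s+\sigma)}\le(1+\varepsilon)^2\delta .
\end{equation}

If $s=\sigma$, some $j\in J$ has $\pi_j\le(1+\varepsilon)^2\delta$. It then suffices
to take $\cA$ equal to $\sigma$ times the identity tensor, with the initial error
supported in block $j$.

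If $s>\sigma$, place on the blocks of $J$ the problem of Theorem~\ref{thm:lower} for
$t$ blocks, the parameter $\sigma/s$ and the distribution $\pi$ conditioned on $J$
(any distribution if $\pi(J)=0$), and multiply it by $s$. Give every other block
one decoupled column of norm $\sigma$ with zero initial error. Draws outside $J$ do
not enlarge $\mathbb{V}_k$, and the number of draws in $J$ is binomial with
parameters $k$ and $\pi(J)$. Averaging \eqref{eq:lower} over this number gives the
factor $1-\pi(J)\delta_t(\sigma/s)$. By \eqref{eq:cmp}, \eqref{eq:J} and
$t/(t-1)\le1+\varepsilon$, it is at least $1-(1+\varepsilon)^3\delta$.
\end{proof}

\section{Conclusion}\label{sec:con}

Two momentum methods have been given for tensor least squares under the t-product,
each using two block t-products per iteration. Their convergence factors are
explicit and improve on the a priori factors of tRABCD-HB and NU\_ACDM. For
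normalized blocks, last-visit heavy-ball momentum attains the exact worst-case
factor of span methods, for every $q\ge2$ and every $\sigma\in(0,1)$. For unequal
bounds $s_j$, optimality has been proved only in the asymptotic sense of
Corollary~\ref{cor:general}. The lower bounds do not cover cyclic, reshuffled or
greedy selection, and they require the dimension to grow with the number of
iterations. The practical performance of the two methods has not been examined
here.

\end{document}
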